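# A CRITICAL HEIGHT IN THE STATISTICAL CAUCHY PROBLEM FOR THE LAPLACE EQUATION

Claude

*Autonomous unpublished manuscript*

A harmonic function, periodic in $d\ge2$ horizontal variables, is to be recovered at a height $y$ with $L_q$-norm loss. Its Cauchy datum lies in an ellipsoid of analytic functions and is observed in white Gaussian noise of level $\varepsilon$. For every $2\le q\le\infty$ we find the exact order of the minimax risk at all admissible heights except one critical height, where the order is found up to a factor $(\log 1/\varepsilon)^{o(1)}$. The critical height is determined by the exponents of Fourier restriction theory. Below it the hardest solutions are diffuse fields, and above it they are beams or focused waves. For $2<q<\infty$ linear estimators lose a power of $\log(1/\varepsilon)$ at every height.

AMS subject classifications: 62G05, 62G20, 42B10.
Keywords and phrases: ill-posed problems, minimax rate, $L_q$ loss, spectral clusters, Stein–Tomas inequality.

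## 1 Introduction

The instability of the Cauchy problem

$$\Delta_xu+u''_{yy}=0,\qquad u(x,0)=0,\qquad u'_y(x,0)=\varphi(x) \tag{1}$$

is usually demonstrated, after Hadamard, by a plane wave of high frequency. Golubev & Khasminskii (2001) studied (1) with one periodic variable $x$, white noise in $\varphi$ and $L_2$ loss. In their setting the minimax rate is the same as for deterministic noise, and nonlinear estimators improve on linear ones only by a constant factor.

In the geophysical problem that motivates (1), $x$ is two-dimensional. Many plane waves then grow at nearly the same rate, and they can be combined into a diffuse field, a beam, or a wave focused at a point. Which of these is hardest to recover? The $L_2$-norm does not see their shape, so we measure the error in $L_q$. The answer turns out to depend on the height.

Let $x\in\mathbf T^d=\mathbf R^d/\mathbf Z^d$, $d\ge2$, and $e_k(x)=\mathrm e^{2\pi\mathrm ik\cdot x}$. We assume that $\varphi$ is real and belongs to

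$$\Phi=\Big\{\varphi:\ \sum_{k\in\mathbf Z^d}|\varphi_k|^2\cosh(4\pi|k|L)\le D\Big\}. \tag{2}$$

For $0<y<L$ the solution of (1) is

$$u(x,y)=\sum_kb_k(y)\varphi_ke_k(x),\qquad b_k(y)=\frac{\sinh(2\pi|k|y)}{2\pi|k|},\qquad b_0(y)=y. \tag{3}$$

We observe $z=\varphi+\varepsilon\xi$, where $\xi$ is real white Gaussian noise on $\mathbf T^d$. The minimax risk is

$$r_\varepsilon(y,q)=\inf_{\widehat u}\sup_{\varphi\in\Phi}\mathrm E_\varphi\|\widehat u-u(\cdot,y)\|_q^2,\qquad 2\le q\le\infty .$$

Let $r_\varepsilon^{lin}(y,q)$ be the same infimum over linear estimators $\widehat u=\sum z_kf_k$, where the $f_k\in L_q$ are nonrandom and $\sum\|f_k\|_2^2<\infty$. Let $r^{det}_\varepsilon(y,q)$ be the minimax squared error when $z$ is instead an arbitrary function with $\|z-\varphi\|_2\le\varepsilon$.

Throughout the paper

$$W=\log\frac1\varepsilon,\qquad \nu=1-\frac yL,\qquad \kappa=\kappa(q)=\max\Big\{\frac12-\frac1q,\ 1-\frac{2d}{(d-1)q}\Big\}.$$

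The two expressions in $\kappa$ agree at the Stein–Tomas exponent $q_*=2(d+1)/(d-1)$, where both equal $\kappa_*=1/(d+1)$. Constants $c,C$ and those implied by $\asymp$ depend only on $d,q,y,L,D$ and on exponents fixed in the proofs.

As a benchmark, consider projection estimators. For $R=0,1,\dots$ put

$$S_R=\{k\in\mathbf Z^d:R\le|k|<R+1\},\qquad N=N_R=(R+2)^{d-1},$$

so that $|S_R|\le CN$. Let $H_R$ be the space of complex trigonometric polynomials with spectrum in the shell $S_R$, and let $f^R$ be the projection of $f$ onto $H_R$. The spectral cluster bound of Sogge (1988) states that

$$\|g\|_q\le CN^{\kappa/2}\|g\|_2,\qquad g\in H_R. \tag{4}$$

A centered Gaussian element $\gamma$ of $H_R$ with pointwise variance at most $CN$ satisfies

$$\mathrm E\|\gamma\|_q^2\le CN\quad(q<\infty),\qquad \mathrm E\|\gamma\|_\infty^2\le CN\log N. \tag{5}$$

Finally, (2) and (3) give, for $k\in S_R$,

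$$\|\varphi^R\|_2\le\rho_R:=\sqrt{2D}\,\mathrm e^{-2\pi LR},\qquad b_k(y)\asymp\beta_R(y):=\frac{\mathrm e^{2\pi Ry}}{R+1},\qquad \beta_R\rho_R\asymp\frac{\rho_R^\nu}{R+1}. \tag{6}$$

Summing over shells, we find that the estimator $\sum_{|k|<R}b_k(y)z_ke_k$ has risk at most

$$C\beta_R^2\big(\rho_R^2N^\kappa+\varepsilon^2N\big),\qquad q<\infty. \tag{7}$$

The term $\varepsilon^2N$ becomes $\varepsilon^2N\log N$ for $q=\infty$, and $\varepsilon^2N^\kappa$ for deterministic noise. The best $R$ in (7) gives

$$\varepsilon^{2\nu}W^{(d-1)(\nu+\kappa-\nu\kappa)-2}.$$

We show that no linear estimator does better, while in the minimax risk $\nu+\kappa-\nu\kappa$ is replaced by $\max(\nu,\kappa)$. The change of regime occurs at the height

$$y_q=(1-\kappa(q))L .$$

In three-dimensional space, $y_q=(1/2+1/q)L$ for $q\le6$ and $y_q=4L/q$ for $q\ge6$.

Problems in which both the singular values and the signal decay exponentially have mostly been studied under $L_2$ or pointwise loss; see Tsybakov (2000), Cavalier, Golubev, Lepski & Tsybakov (2004) and, in several variables, Comte & Lacour (2013). The case $q=2$ of our result also follows from Pinsker (1980). Dense and sparse regimes are familiar for classes of finite smoothness (Donoho, Johnstone, Kerkyacharian & Picard (1995)). There the relevant frequencies fill dyadic annuli, and wavelets reduce the problem to sequence norms. Here they fill shells of unit width, and the curvature of the shell matters.

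The closest analytic result is that of Frank & Sabin (2017), who extended (4) to orthonormal systems. It implies that a random unit vector in an $n$-dimensional subspace of $H_R$ satisfies $\mathrm E\|g\|_q^2\le C(N/n)^\kappa$. Heuristically, such a signal with amplitude $\varepsilon\sqrt n$ contributes at most $\varepsilon^{2\nu}W^{-2}n^\nu(N/n)^\kappa$ to the risk, which suggests the threshold $\nu=\kappa$. An upper bound for the risk, however, needs an estimate that is uniform over the whole ball of $H_R$. Proving it is the main work of the paper and occupies Section 3.

## 2 Main results

We first introduce an auxiliary quantity that controls estimation on one shell. Let $H$ be a finite-dimensional real Hilbert space with norm $\|\cdot\|_2$ and standard Gaussian vector $\gamma$. Complex spaces are regarded as real ones. For a seminorm $X$ on $H$ and $\sigma>0$ put

$$\tau(X,\sigma)=\inf\big\{\delta+\sigma\,\mathrm EY(\gamma):\ X\le Y+\delta\|\cdot\|_2\big\}, \tag{8}$$

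where $\delta\ge0$ and $Y$ runs over seminorms. The standard facts about Gaussian vectors used below can be found in Ledoux & Talagrand (1991).

**Lemma 2.1** *(i) $\tau(X,\sigma)$ is monotone, positively homogeneous and countably subadditive in $X$.*

*(ii) If $X\le X_0^{1-t}X_1^t$ with $0\le t\le1$, then $\tau(X,\sigma)\le\tau(X_0,\sigma)^{1-t}\tau(X_1,\sigma)^t$.*

*(iii) The infimum in (8) may be restricted to $Y\le X$.*

**Proof** Part (i) is immediate. For (ii), apply (i) to $X\le(1-t)\lambda^{-t}X_0+t\lambda^{1-t}X_1$ and minimize over $\lambda>0$.

For (iii), write $X$ and $Y$ as the support functions of symmetric compact convex sets $K_X$ and $K_Y$. Every point of $K_X$ is within $\delta$ of $K_Y$. The nearest-point map $P$ onto $K_X$ is odd and 1-Lipschitz, so every point of $K_X$ is also within $\delta$ of $P(K_Y)$. Replace $Y$ by the support function of $P(K_Y)$. By the Sudakov–Fernique inequality, $\mathrm EY(\gamma)$ does not increase. ∎

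Let $\tau_q(R,\sigma)$ denote (8) for $H=H_R$ and $X=\|\cdot\|_q$. In Section 3 we prove that

$$\tau_q(R,\sigma)\le C(\sigma\sqrt N)^\alpha\qquad\text{if }\kappa<\alpha\le1, \tag{9}$$

$$\tau_q(R,\sigma)\le CN^{\kappa/2}(\sigma\sqrt{\log N})^\alpha\qquad\text{if }0\le\alpha<\kappa. \tag{10}$$

Our estimator is a minimum distance estimator on each shell, in the spirit of Juditsky & Nemirovski (2020). Let $B_y$ be the multiplier $b_k(y)/\beta_R(y)$ on $H_R$. Its symbol is $y$ for $R=0$, and otherwise it is

$$\frac{R+1}{4\pi|k|}\big(\mathrm e^{2\pi(|k|-R)y}-\mathrm e^{-2\pi(|k|+R)y}\big).$$

Hence $B_0=0$ and $\int_0^L\|\partial_yB_y\|\,dy\le C$ in the $L_2$ operator norm.

Put $\sigma_R=\varepsilon/\rho_R$. Choose a pair $(Y,\delta_R)$ that attains $\tau_q(R,\sigma_R)$ within a factor 2, and define

$$Y_R(g)=\int_0^LY(\partial_yB_y\,g)\,dy .$$

Let $\varphi^{*R}$ be a measurable minimizer of $Y_R(z^R-g)$ over real $g\in H_R$ with $\|g\|_2\le\rho_R$. Let $u^*$ be given by (3) with the datum $\sum_R\varphi^{*R}$. By (6), $u^*$ is harmonic for $0<y<L$. Its construction does not depend on the height at which the loss is measured.

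**Theorem 2.1** *Let $d\ge2$, $2\le q\le\infty$ and $0<y<L$. As $\varepsilon\to0$,*

$$r_\varepsilon(y,q)\asymp\begin{cases}\varepsilon^{2\nu}\,W^{(d-1)\nu-2},& y<y_q,\\[2pt] \varepsilon^{2\nu}\,W^{(d-1)\kappa-2}(\log W)^\nu,& y>y_q.\end{cases}$$

*If $y=y_q$, then $r_\varepsilon(y,q)=\varepsilon^{2\nu}W^{(d-1)\kappa-2+o(1)}$. In all three cases the upper bound is attained by $u^*(\cdot,y)$.*

**Proof** We begin with the lower bounds. Let an amplitude $A$ satisfy $c\varepsilon\le A\le\varepsilon W^C$. Let $R$ be the largest integer with $A^2\cosh(4\pi L(R+2\sqrt d))\le D$, and put

$$S=\{k:R\le|k|<R+2\sqrt d\},\qquad U=A\min_{k\in S}b_k(y).$$

Then $R\asymp W$, $|S|\asymp N\asymp W^{d-1}$, and

$$U\asymp A^\nu/W. \tag{11}$$

If $\psi$ is real, has spectrum in $S$ and satisfies $\|\psi\|_2\le1$, then $U\psi=u(\cdot,y)$ for a datum $\varphi\in\Phi$ with $|\varphi_k|\le A|\psi_k|$.

*Diffuse fields.* Take $A=\varepsilon W^{(d-1)/2}$, and let $\psi$ have coordinates $\pm|S|^{-1/2}$ in the real trigonometric basis. Changing one sign changes the datum by at most $C\varepsilon$ in $L_2$. Since $\|\cdot\|_q\ge\|\cdot\|_2$, Assouad's lemma gives

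$$r_\varepsilon(y,q)\ge cU^2\asymp\varepsilon^{2\nu}W^{(d-1)\nu-2}.$$

*Beams and focused waves.* We define subsets of $S$ called blocks. If $q\ge q_*$, the only block is $S$. If $q<q_*$, cut $S$ by a grid of cubes of side $\sqrt R$. This gives at most $C\sqrt N$ pieces, and the blocks are the pieces with at least $c\sqrt N$ points. For small $c$ they cover at least half of $S$. We claim that, for any block $I$ and any $h$ with spectrum in $I\cup(-I)$,

$$\|h\|_q\ge cN^{\kappa/2}|I|^{-1/2}\|h\|_\infty. \tag{12}$$

For $q\ge q_*$ this is Nikolskii's inequality $\|h\|_\infty\le CR^{d/q}\|h\|_q$. For $q<q_*$ the block lies in a box with one side $C$ and the other sides $C\sqrt R$. A smooth cutoff adapted to this box and its reflection defines a polynomial $P$ with $h=P*h$. Poisson summation gives $\|P\|_1\le C$, and counting lattice points gives $\|P\|_\infty\le C\sqrt N$. Thus $\|h\|_\infty\le CN^{1/(2q)}\|h\|_q$, which proves (12).

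Put

$$\psi_I(x)=|I|^{-1/2}\sum_{k\in I}\cos(2\pi k\cdot x).$$

Then $\|\psi_I\|_2\le1$ and $\psi_I(0)=|I|^{1/2}$. The symmetric set $\{\psi_I>|I|^{1/2}/2\}$ has measure at most $4/|I|$. We can therefore choose at least $|I|/4$ points $x_j$ whose pairwise differences lie outside it. By (12) the translates $\psi_I(\cdot-x_j)$ are $cN^{\kappa/2}$-separated in $L_q$.

Take $A=c_0\varepsilon\sqrt{\log W}$. The Kullback divergences between the corresponding observations are at most $2c_0^2\log W$, while $\log|I|\asymp\log W$. For small $c_0$, Fano's lemma gives

$$r_\varepsilon(y,q)\ge cU^2N^\kappa\asymp\varepsilon^{2\nu}W^{(d-1)\kappa-2}(\log W)^\nu .$$

Both lower bounds hold at every height.

We now bound the risk of $u^*$. By construction,

$$\|B_yg\|_q\le Y_R(g)+C\delta_R\|g\|_2,\qquad Y_R(\varphi^{*R}-\varphi^R)\le2\varepsilon Y_R(\xi^R).$$

For a linear map $B$, the covariance of $B\xi^R$ is dominated by that of $\|B\|\gamma$. Hence $\mathrm EY_R(\xi^R)\le C\,\mathrm EY(\gamma)$. Moments of a Gaussian seminorm are equivalent, so

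$$\big(\mathrm E\|B_y(\varphi^{*R}-\varphi^R)\|_q^2\big)^{1/2}\le C\rho_R\,\tau_q(R,\sigma_R).$$

Summing over shells and using (6), we obtain

$$\big(\mathrm E\|u^*(\cdot,y)-u(\cdot,y)\|_q^2\big)^{1/2}\le C\varepsilon^\nu\sum_{R\ge0}\frac{\sigma_R^{-\nu}\tau_q(R,\sigma_R)}{R+1}. \tag{13}$$

In each of the three cases, $\sigma_R^{-\nu}\tau_q(R,\sigma_R)\le Cf(R)\min(t_R,1/t_R)^c$ with the following choices.

- If $y<y_q$, then $\nu>\kappa$. Use (9) with $\alpha=1$ and with some $\alpha\in(\kappa,\nu)$. Here $t_R=\sigma_R\sqrt{N_R}$ and $f(R)=N_R^{\nu/2}$.
- If $y>y_q$, then $\nu<\kappa$. Use (10) with $\alpha=0$ and with some $\alpha\in(\nu,\kappa)$. Here $t_R=\sigma_R\sqrt{\log N_R}$ and $f(R)=N_R^{\kappa/2}(\log N_R)^{\nu/2}$.
- If $y=y_q$, use (10) with $\alpha=0$ and (9) with $\alpha$ arbitrarily close to $\kappa$. Here $t_R=\sigma_R$ and $f(R)=N_R^{\alpha/2}$ for the latter $\alpha$.

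In all cases $t_{R+1}/t_R\ge\mathrm e^{2\pi L}$, and the first index $R_0$ with $t_{R_0}\ge1$ satisfies $R_0\asymp W$. So $\min(t_R,1/t_R)$ decays geometrically in $|R-R_0|$. The factor $f(R)/(R+1)$ is at most $C(1+|R-R_0|)^C$ times its value at $R_0$. The sum in (13) is therefore at most $Cf(R_0)/W$, which gives the three upper bounds. ∎

**Theorem 2.2** *Let $d\ge2$ and $0<y<L$. As $\varepsilon\to0$,*

$$r^{det}_\varepsilon(y,q)\asymp\varepsilon^{2\nu}W^{(d-1)\kappa-2},\qquad 2\le q\le\infty,$$

$$r^{lin}_\varepsilon(y,q)\asymp\varepsilon^{2\nu}W^{(d-1)(\nu+\kappa-\nu\kappa)-2},\qquad 2\le q<\infty,$$

*and $r_\varepsilon^{lin}(y,\infty)\asymp r_\varepsilon(y,\infty)$.*

**Proof** The three upper bounds follow from (7) and its variants. Choose $\rho_R$ of order $\varepsilon$, $\varepsilon W^{(d-1)(1-\kappa)/2}$ and $\varepsilon\sqrt{\log W}$, respectively.

For the deterministic lower bound take $A=\varepsilon$. Both solutions $\pm U\psi_I$ are compatible with $z=0$, and (11) and (12) apply.

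For linear estimators take $A=\varepsilon W^{(d-1)(1-\kappa)/2}$. We must show that the maximal risk is at least $cU^2N^\kappa$. Put $l_k=\langle f_k,e_k\rangle/b_k(y)$.

Suppose first that $\sum_{k\in I}(|l_k|+|l_{-k}|)>|I|$ for every block $I$. Then $\sum_S|l_k|\ge|S|/4$, so $\sum_S|l_k|^2\ge|S|/16$. The risk at $\varphi=0$ is at least

$$\varepsilon^2\sum_k\|f_k\|_2^2\ge c\varepsilon^2(U/A)^2N\asymp U^2N^\kappa.$$

Otherwise, choose a block $I$ for which the inequality fails. Take the bias at the solution $U\psi_I(\cdot-t)$, translate it back by $t$, and average over $t\in\mathbf T^d$. The result is

$$h=U\sum_k(l_k-1)(\psi_I)_k\,e_k .$$

By Jensen's inequality, $\|h\|_q^2$ does not exceed the maximal risk. Since $|h(0)|\ge U|I|^{1/2}/2$, inequality (12) completes the proof. ∎

**Remark 2.1** For $d\ge2$ the statistical and deterministic rates never coincide. Their ratio is a power of $\log(1/\varepsilon)$ below the critical height, but only $(\log\log(1/\varepsilon))^\nu$ above it. Linear estimators attain the minimax order exactly when $q=2$ or $q=\infty$, because $\nu+\kappa-\nu\kappa>\max(\nu,\kappa)$ for $0<\kappa<1$.

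**Remark 2.2** At $y=y_q$ we have not determined the factor $W^{o(1)}$. The proof shows that it is at least $c(\log W)^\nu$.

## 3 Bounds for the auxiliary problem

**Theorem 3.1** *Let $d\ge2$ and $2\le q\le\infty$. Inequalities (9) and (10) hold for all $R\ge0$ and $\sigma>0$, with $C$ depending only on $d,q,\alpha$.*

For bounded $R$ we have $\tau_q\le C\min(1,\sigma)$, so we assume that $R$ is large.

A *cap of size $w$* is a nonempty intersection $I$ of $S_R$ with a dyadic cube of side $w$, where $\sqrt R\le w\le c_dR$ and $c_d$ is small. Caps are indexed by their cubes. There are at most $CN$ caps in all, and boundedly many of the largest size. For a cap of size $w$ put

$$m=w^{d-1},\qquad v=Rw^{-d-1},\qquad g_I=\sum_{k\in I}g_ke_k,$$

$$X_{I,q}(g)=m^{-1/2}v^{-1/q}\|g_I\|_q,\qquad |g|_{I,s}=m^{1/2-1/s}\Big(\sum_{k\in I}|g_k|^s\Big)^{1/s}.$$

Since $|I|\le Cm$, we have $|g|_{I,s}\le C|g|_{I,s'}$ for $s\le s'$. All constants below are uniform over caps.

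Choose orthonormal coordinates in $\mathbf R^d$ whose last positive half-axis meets $I$. Near $I$, the sphere of radius $R$ consists of the points $(0,R)+M(\zeta,\phi(\zeta))$ with $\zeta\in\mathbf R^{d-1}$, $|\zeta|<20d$, where

$$M=\mathrm{diag}(w,\dots,w,w^2/R),\qquad \phi(\zeta)=\frac{R^2}{w^2}\Big(\sqrt{1-w^2|\zeta|^2/R^2}-1\Big).$$

Here $\det M=1/v$. The derivatives of $\phi$ are bounded uniformly in $w$ and $R$, and for small $c_d$ its Hessian is close to minus the identity. Write

$$\mathcal Ef(x)=\int f(\zeta)\,\mathrm e^{2\pi\mathrm ix\cdot(\zeta,\phi(\zeta))}\,d\zeta .$$

The first lemma combines the kernel splitting of Tomas (1975) with Maurey's empirical method (see Pisier (1981)).

**Lemma 3.1** *Let $q_*<q<4d/(d-1)$. There is $s_0\in(1,2)$ such that, for every cap $I$ and all $\sigma>0$,*

$$\tau(X_{I,q},\sigma)\le C\big[\sigma^2\log(\mathrm e+\sigma^2N)\big]^{\kappa/2}, \tag{14}$$

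$$X_{I,q}(g)\le C|g|_{I,s_0}. \tag{15}$$

**Proof** Let $\mu=dx/v$ on $\mathbf T^d$. Its total mass is $V=1/v\le N^{d/(d-1)}$. Since $1/(d+1)<\kappa<1/2$, we can define $p\in(2d/(d-1),\infty)$ by

$$\frac{d+1}2-\frac dp=\frac1{2\kappa}.\qquad\text{Then}\quad 2\kappa\Big(1-\frac1p\Big)=1-\frac2q. \tag{16}$$

*Step 1. A majorizing kernel.* Fix a smooth $\chi\ge0$, supported in $|\zeta|<20d$ and equal to 1 on $|\zeta|\le10d$. Fix a smooth $\eta$, supported in $|x|<1/2$, whose Fourier transform is nonnegative and is at least 1 on the ball of radius 2. Regard

$$K(x)=\eta(x)\,\mathrm e^{2\pi\mathrm iRx_d}\,\mathcal E\chi(Mx)$$

as a function on $\mathbf T^d$. Its Fourier transform is the convolution of $\widehat\eta$ with a positive measure on the sphere, whose density near $I$ is of order $1/m$. So its Fourier coefficients are nonnegative, and they are at least $c/m$ on $I$. For real $h$ put

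$$Q(h)=\iint K(x-x')h(x)h(x')\,d\mu(x)\,d\mu(x').$$

This form is nonnegative. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\Big|m^{-1/2}\int g_Ih\,d\mu\Big|\le CQ(h)^{1/2}\|g_I\|_2. \tag{17}$$

Let $\chi_1$ be a smooth compactly supported cutoff on $\mathbf R^d$, equal to 1 on the unit ball. For $r>0$ write $K=K'+K''$ with $K'(x)=K(x)\chi_1(Mx/r)$.

The Fourier transform of $\chi_1(\cdot/r)\,\mathcal E\chi$ is an integral of translates of $r^d\widehat\chi_1(r\,\cdot)$ over the graph of $\phi$, so it is bounded by $Cr$. Hence $|\widehat{K'}|\le Crv$. Stationary phase gives $|K(x)|\le C(1+|Mx|)^{-(d-1)/2}$ for $|x|<1/2$. Therefore

$$\|K'*(h\mu)\|_{L_2(\mu)}\le Cr\|h\|_{L_2(\mu)},\qquad \|K''\|_{L_p(\mu)}\le Cr^{d/p-(d-1)/2}. \tag{18}$$

*Step 2. Covering sets of a given measure.* Let $0<a\le V$, $\ell=\log(\mathrm eV/a)$ and $t\ge1$. We claim that any family of more than $\mathrm e^{Ct\ell}$ sets of $\mu$-measure at most $a$ contains two members $\Omega,\Omega'$ with

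$$Q(\mathbf 1_\Omega-\mathbf 1_{\Omega'})\le Ca^{2-2/q}t^{-\kappa}. \tag{19}$$

We may assume that the family is finite. Take $r=(a^{1-1/p}t^{-1/2})^{2\kappa}$. Draw $n=\lceil tV/a\rceil$ independent uniform points $x_i\in\mathbf T^d$, and let $\mu_\Omega$ put mass $V/n$ at each $x_i\in\Omega$. Then $\mathrm E\mu_\Omega=\mathbf 1_\Omega\mu$, and the number $n_\Omega$ of points in $\Omega$ has mean at most $2t$. Symmetrization and the type 2 inequality in $L_p$ give

$$\mathrm E\|K''*(\mu_\Omega-\mathbf 1_\Omega\mu)\|_{L_p(\mu)}\le C\frac Vn\|K''\|_{L_p(\mu)}\,\mathrm E\sqrt{n_\Omega}\le Cat^{-1/2}\|K''\|_{L_p(\mu)}.$$

Call the sample good for $\Omega$ if $n_\Omega\le8t$ and the norm on the left is at most four times this bound. By Markov's inequality this has probability at least $1/2$. Hence some sample is good for at least half of the family.

A sample has at most $\sum_{j\le8t}\binom nj\le\mathrm e^{C't\ell}$ subsets with at most $8t$ points. If $C$ is large, two members $\Omega,\Omega'$ for which the sample is good therefore satisfy $\mu_\Omega=\mu_{\Omega'}$. For these, (18) and Hölder's inequality give

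$$Q(\mathbf 1_\Omega-\mathbf 1_{\Omega'})\le Cra+Ca^{2-1/p}t^{-1/2}r^{d/p-(d-1)/2}.$$

By (16) this is (19). The same computation with $t=1$, using $\|K''*(\mathbf 1_\Omega\mu)\|_{L_p(\mu)}\le a\|K''\|_{L_p(\mu)}$, gives $Q(\mathbf 1_\Omega)\le Ca^{2-2/q}$.

*Step 3. Chaining.* Put

$$f_\Omega(g)=m^{-1/2}\int_\Omega g_I\,d\mu,\qquad Z_a(g)=\sup_{\mu(\Omega)\le a}|f_\Omega(g)|.$$

By (17) and Step 2,

$$Z_a(g)\le Ca^{1-1/q}\|g_I\|_2. \tag{20}$$

Moreover, for each $t\ge1$ these functionals have a net of radius $Ca^{1-1/q}t^{-\kappa/2}$ with at most $\mathrm e^{Ct\ell}$ elements. Let $Y$ be the maximum of $|f_\Omega|$ over the net for $t=2^j$. Chaining through $t=1,2,\dots,2^j$ gives

$$\mathrm EY(\gamma)\le Ca^{1-1/q}\sqrt\ell\;2^{j(1-\kappa)/2}.$$

If $\sigma^2\ell\le1$, take $2^j\asymp1/(\sigma^2\ell)$. Otherwise use (20) and $Y=0$. In both cases

$$\tau(Z_a,\sigma)\le Ca^{1-1/q}(\sigma^2\ell)^{\kappa(q)/2}. \tag{21}$$

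*Step 4. Summation over $a$.* The decreasing rearrangement of $m^{-1/2}|g_I|$ with respect to $\mu$ is at most $4Z_a(g)/a$ at the point $a$. Therefore

$$X_{I,q}\le C\sum_{a=V,\,V/2,\,V/4,\dots}a^{1/q-1}Z_a. \tag{22}$$

The seminorm $Z_a$ does not depend on $q$. We may thus use (20) and (21) with $1/q$ replaced by $1/q\mp\iota$ for a small $\iota>0$. This replaces $\kappa$ by $\kappa\pm2d\iota/(d-1)$.

Put $\ell_0=\log(\mathrm e+\sigma^2N)$ and $a_0=(\sigma^2\ell_0)^{-d/(d-1)}$. The bound on $V$ gives $\ell\le C\ell_0(1+|\log(a/a_0)|)$. Hence

$$a^{1/q-1}\tau(Z_a,\sigma)\le C(\sigma^2\ell_0)^{\kappa/2}\big(1+|\log(a/a_0)|\big)\min(a/a_0,\,a_0/a)^\iota .$$

Summing over $a$ proves (14).

In the same way, (20) and (22) give $X_{I,q}(g)\le C|g|_{I,2}$ for every $q$ in the stated range. Interpolating this bound, at a slightly smaller $q$, with $X_{I,\infty}(g)\le|g|_{I,1}$ gives (15). ∎

Lemma 3.1 suffices for (9). To prove (10) we must reach $q=q_*$ without losing any power of $N$ or $\log N$. We first control all caps by one seminorm.

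**Lemma 3.2** *Let $q_*<q<4d/(d-1)$. There is a seminorm $Y$ on $H_R$ with $\mathrm EY(\gamma)\le C\sqrt{\log N}$ such that, for all $s<2$ sufficiently close to 2 and all caps $I$,*

$$X_{I,q}(g)\le C\,Y(g)^\alpha|g|_{I,s}^{1-\alpha},\qquad0\le\alpha\le\kappa_* .$$

**Proof** Apply (14) and Lemma 2.1(iii) with $\sigma=2^{-j}/\sqrt{\log N}$, $j\ge0$. We get seminorms $Y_{I,j}$ with

$$Y_{I,j}\le X_{I,q}\le Y_{I,j}+C2^{-j\kappa}\|\cdot\|_2,\qquad \mathrm EY_{I,j}(\gamma)\le C2^{j(1-\kappa)}\sqrt{\log N}.$$

Put $Y=\sup_{I,j}2^{-j(1-\kappa)}Y_{I,j}$. By (15) each $Y_{I,j}$ is $C$-Lipschitz, so Gaussian concentration gives

$$\mathrm E\max_I\big(Y_{I,j}(\gamma)-\mathrm EY_{I,j}(\gamma)\big)_+\le C\sqrt{\log N}.$$

The weights $2^{-j(1-\kappa)}$ are summable. Hence $\mathrm EY(\gamma)\le C\sqrt{\log N}$.

Let $s_0<s<2$ and normalize $|g|_{I,s}=1$. For $T\ge1$ write $g_I=g'+g''$, where $g''$ carries the coefficients of modulus greater than $Tm^{-1/2}$. Then

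$$\|g'\|_2\le T^{1-s/2},\qquad |g''|_{I,s_0}\le T^{1-s/s_0}.$$

Since $Y_{I,j}\le X_{I,q}$, we have $Y_{I,j}(g')\le Y_{I,j}(g)+X_{I,q}(g'')$. Together with (15) this gives

$$X_{I,q}(g)\le2^{j(1-\kappa)}Y(g)+C2^{-j\kappa}T^{1-s/2}+CT^{1-s/s_0}.$$

Choose $T$ so that $T^{1-s/s_0}=2^{-j\kappa}$. Because $\kappa>\kappa_*$, for $s$ close to 2 we obtain

$$X_{I,q}(g)\le2^{j(1-\kappa_*)}Y(g)+C2^{-j\kappa_*},\qquad j\ge0 .$$

If $Y(g)\le1$, the infimum over $j$ is at most $CY(g)^{\kappa_*}\le CY(g)^\alpha$. If $Y(g)>1$, the claim follows from (15). ∎

The next lemma is a refined Stein–Tomas inequality. Its proof follows the bilinear scheme of Tao, Vargas & Vega (1998) and Bégout & Vargas (2007); see Frank, Lieb & Sabin (2016) for a related inequality on the sphere. What matters here is that $Y$ is small on noise and that its exponent can approach $\kappa_*$.

**Lemma 3.3** *For $0\le\alpha<\kappa_*$ there is a seminorm $Y$ on $H_R$ with $\mathrm EY(\gamma)\le C\sqrt{\log N}$ and*

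$$\|g\|_{q_*}\le CN^{\kappa_*/2}\,Y(g)^\alpha\|g\|_2^{1-\alpha}.$$

**Proof** *Step 1. Summation over caps.* For $1\le s<2<t$,

$$\sum_I|g|_{I,s}^t\le C\|g\|_2^t, \tag{23}$$

where the sum is over caps of all sizes. To see this, let $\|g\|_2=1$. In each cap split $g_I=g'_I+g''_I$, where $g''_I$ carries the coefficients with $|g_k|>m^{-1/2}$. Each $k$ lies in one cap of each size, and $m$ runs over a geometric progression. Thus

$$\sum_I|g''_I|_{I,s}^s=\sum_k|g_k|^s\sum_{m>|g_k|^{-2}}m^{s/2-1}\le C,$$

$$\sum_I|g'_I|_{I,t}^t=\sum_k|g_k|^t\sum_{m\le|g_k|^{-2}}m^{t/2-1}\le C .$$

Since $s<t$, these two bounds imply (23).

*Step 2. Whitney decomposition.* It suffices to bound $\|g_J\|_{q_*}$ for a cap $J$ of the largest size. Call two cubes adjacent if their closures meet. For caps $I,I'\subset J$ of equal size, write $I\sim I'$ if either

- their cubes are not adjacent but have adjacent parents, or
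- they have the smallest size and their cubes are adjacent.

Each cap has boundedly many partners, and the products $I\times I'$ with $I\sim I'$ partition $J\times J$. Hence

$$g_J^2=\sum_wF_w,\qquad F_w=\sum_{I\sim I'\text{ of size }w}g_Ig_{I'}.$$

For fixed $w$, the spectra of the summands lie in cubes of side $Cw$ whose doubles have bounded overlap. Let $P_i$ be smooth Fourier cutoffs to these cubes. The map $(f_i)\mapsto\sum P_if_i$ is bounded from $\ell_1(L_1)$ to $L_1$, from $\ell_2(L_2)$ to $L_2$, and from $\ell_1(L_\infty)$ to $L_\infty$. Put $p_*=q_*/2$. Interpolation gives

$$\|F_w\|_p\le C\Big(\sum_{I\sim I'\text{ of size }w}\|g_Ig_{I'}\|_p^{\bar p}\Big)^{1/\bar p},\qquad \bar p=\min\Big(p,\frac p{p-1},p_*\Big). \tag{24}$$

*Step 3. The bilinear bound.* We use the bilinear restriction theorem of Tao (2003, Theorem 1.1 and its extension to elliptic surfaces in Section 9). It states that, if $p>(d+2)/d$ and the supports of $f,f'$ are at distance at least $1/2$, then

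$$\|\mathcal Ef\,\mathcal Ef'\|_{L_p(\mathbf R^d)}\le C\|f\|_2\|f'\|_2,$$

uniformly over the phases $\phi$ above. We deduce that, for such $p$ and $I\sim I'$,

$$\|g_Ig_{I'}\|_p\le Cmv^{1/p}\|g_I\|_2\|g_{I'}\|_2. \tag{25}$$

For the smallest size $v\asymp1/m$, and (25) follows from the obvious bounds for $p=1$ and $p=\infty$.

For the other sizes, multiply $g_I$ by a Schwartz function that has spectrum in the unit ball and modulus at least 1 on $[0,1]^d$. The product has $L_2(\mathbf R^d)$-norm at most $C\|g_I\|_2$. Slicing its spectrum by translates of the sphere along the last axis, we can write it as

$$m\int_{|h|\le C}\mathrm e^{2\pi\mathrm i(R+h)x_d}\,\mathcal Ef_h(Mx)\,dh,\qquad m\int\|f_h\|_2^2\,dh\le C\|g_I\|_2^2 .$$

Do the same for $g_{I'}$ in the same coordinates. The two caps are at distance at least $w$, so the supports of the slices are at distance at least $1/2$. Minkowski's inequality, Tao's theorem and $\det M=1/v$ now give (25).

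Fix $p_0$ with $(d+2)/d<p_0<p_*$. Interpolate (25), for some $p<p_0$, with $\|g_Ig_{I'}\|_\infty\le m|g|_{I,1}|g|_{I',1}$. For all $s<2$ close to 2 this gives

$$\|g_Ig_{I'}\|_{p_0}\le Cmv^{1/p_0}|g|_{I,s}|g|_{I',s}. \tag{26}$$

*Step 4. Summation over sizes.* Take $p_1>p_*$ close to $p_*$, and define $\theta$ by $1/p_*=(1-\theta)/p_0+\theta/p_1$. As $p_1\downarrow p_*$, we have $\theta\to1$ and

$$\bar p_1(1-\kappa_*)\to\min\Big(\frac d{d-1},\frac d2\Big)\ge1 .$$

Since $\alpha<\kappa_*$, we can fix $p_1<2d/(d-1)$ with

$$\alpha/\theta<\kappa_*,\qquad \bar p_1(1-\alpha/\theta)>1. \tag{27}$$

Let $Y$ be the seminorm of Lemma 3.2 for $q=2p_1$. Choose $s<2$ for which both that lemma and (26) hold. For $i=0,1$ put

$$\lambda_i=\Big(\sum_w\big(m^{-1}v^{-1/p_i}\|F_w\|_{p_i}\big)^{p_*}\Big)^{1/p_*}.$$

By (24), (26) and (23),

$$\lambda_0\le C\Big(\sum_I|g|_{I,s}^{2\bar p_0}\Big)^{1/\bar p_0}\le C\|g\|_2^2 .$$

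Hölder's inequality gives $\|g_Ig_{I'}\|_{p_1}\le mv^{1/p_1}X_{I,2p_1}(g)X_{I',2p_1}(g)$. So (24), Lemma 3.2, (27) and (23) yield

$$\lambda_1\le C\Big(\sum_IX_{I,2p_1}(g)^{2\bar p_1}\Big)^{1/\bar p_1}\le C\,Y(g)^{2\alpha/\theta}\|g\|_2^{2-2\alpha/\theta}.$$

Finally we use the identity $(L_{p_0},L_{p_1})_{\theta,p_*}=L_{p_*}$ in its discrete $J$-form (Bergh & Löfström (1976), Chapters 3 and 5). For a geometric progression $t_w$ with a fixed ratio different from 1, it gives

$$\Big\|\sum_wF_w\Big\|_{p_*}\le C\,\big\|(t_w^{-\theta}\|F_w\|_{p_0})\big\|_{\ell_{p_*}}^{1-\theta}\,\big\|(t_w^{1-\theta}\|F_w\|_{p_1})\big\|_{\ell_{p_*}}^{\theta}.$$

Take $t_w=v^{1/p_0-1/p_1}$. The quantity $mv^{1/p_*}=R^{(d-1)/(d+1)}\le N^{\kappa_*}$ does not depend on $w$. Therefore

$$\|g_J\|_{q_*}^2\le CN^{\kappa_*}\lambda_0^{1-\theta}\lambda_1^\theta\le CN^{\kappa_*}Y(g)^{2\alpha}\|g\|_2^{2-2\alpha}.\qquad∎$$

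**Proof of Theorem 3.1** By Hölder's inequality and Lemma 2.1(ii), $\log\tau_q(R,\sigma)$ is convex in $1/q$. The exponent $\kappa$ is linear in $1/q$ on each side of $q_*$, with $\kappa(2)=0$ and $\kappa(\infty)=1$. Also $\tau_2\le1$.

To prove (9), note that its hypothesis forces $q<\infty$, and put $t=\sigma\sqrt N$. By (5), $\tau_q\le Ct$ for every finite $q$. This settles the case $t\le1$.

Let $t\ge1$ and $q_*<q_1<4d/(d-1)$. For caps of the largest size, $m^{1/2}v^{1/q_1}\asymp N^{\kappa(q_1)/2}$. Summing (14) over these caps gives

$$\tau_{q_1}(R,\sigma)\le C\big[t^2\log(\mathrm e+t^2)\big]^{\kappa(q_1)/2}.$$

If $q\le q_*$, interpolate this with $\tau_2\le1$. If $q>q_*$, interpolate it with $\tau_{q_2}\le Ct$ for a large finite $q_2$. As $q_1\downarrow q_*$ and $q_2\uparrow\infty$, the resulting exponent of $t$ tends to $\kappa(q)<\alpha$. This proves (9).

To prove (10), put $t=\sigma\sqrt{\log N}$ and $\alpha=\lambda\kappa(q)$, where $0\le\lambda<1$. Lemma 3.3 and Lemma 2.1(ii) give

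$$\tau_{q_*}(R,\sigma)\le CN^{\kappa_*/2}t^{\lambda\kappa_*}.$$

By (4) and (5), $\tau_\infty\le CN^{1/2}\min(1,t)\le CN^{1/2}t^\lambda$. Interpolating between $q=2$, $q_*$ and $\infty$ proves (10). ∎
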